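# Repeated policy switching for Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy switching turns a set of policies into one policy that dominates them all. The set is not thereby exhausted, because dominated policies can be switched with one another to give something better still. This communique asks how far repeated switching can go without new samples or Bellman backups. If every policy soon dominates all earlier ones, the process stops in polynomially many rounds for a fixed discount factor. If old policies are kept, three policies can carry out any exponential-time computation. For every fixed rational discount factor and two actions per state, it is EXPTIME-complete to decide whether three given policies generate an optimal policy. When they do, every schedule of switches may need exponentially many rounds. With four policies, no polynomial-time algorithm approximates the best attainable value within any constant factor. No complexity assumption is needed.

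*Keywords:* Markov decision processes; Policy switching; Value set iteration; Computational complexity

## 1. Introduction

Let $(X,A,P,R)$ be a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$. Write $\Pi$ for its set of deterministic stationary policies and $V^\pi$ for the value function of $\pi\in\Pi$. This is the fixed point of
$$L_\pi(u)(x):=R(x,\pi(x))+\gamma\sum_{y}P^{\pi(x)}_{xy}u(y).$$
We say that $\pi$ *dominates* $\sigma$ if $V^\pi\ge V^\sigma$ at every state. An *optimal* policy dominates all policies.

A *switch* of a nonempty $\Gamma\subseteq\Pi$ is a policy $\phi$ such that
$$\phi(x)\in\Big\{\pi(x)\ \Big|\ \pi\in\arg\max_{\sigma\in\Gamma}V^\sigma(x)\Big\},\qquad x\in X.$$
It is *forced* if $\Gamma$ has no other switch. The envelope $\Phi=\max_{\pi\in\Gamma}V^\pi$ satisfies $L_\phi(\Phi)\ge\Phi$, so $\phi$ dominates every member of $\Gamma$ (Eaton & Zadeh, 1962; Chang, Givan, & Chong, 2004). Value set iteration (VSI) of Chang (2014) uses such an envelope as a lower bound inside value iteration. Its variant VSI–PS passes the switch of each set on to the next set and discards the policies that produced it.

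The discarded policies can still be useful. Let a state $x$ choose between two absorbing states $y$ and $y'$, whose actions pay 2 or 4 at $y$ and 1 or 3 at $y'$. Listing the destination and the two payments, take
$$\pi_1=(y,2,1),\qquad \pi_2=(y',4,1),\qquad \pi_3=(y',2,3).$$
The switch of all three is $(y',4,3)$, which is not optimal. The switch of $\pi_1$ and $\pi_2$ is $(y,4,1)$, and switching this with $\pi_3$ gives the optimal policy $(y,4,3)$.

We therefore ask what the best policy obtainable from a given set by switching is, and how hard it is to find. We show that the problem is EXPTIME-complete already for three policies (Theorem 6), and that it cannot be approximated for four (Theorem 7). Keeping old policies is essential for long runs (Theorem 1).

Switching has been studied inside evolutionary and on-line policy iteration (Chang, Lee, Fu, & Marcus, 2005; Chang, 2021). It also appears in reinforcement learning as "max-following" (Cheng, Kolobov, & Agarwal, 2020; Hussing et al., 2024). These works analyze one switch, or a sequence of switches supplied with new policies. To our knowledge, the closure of a set under switching has not been considered.

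The nearest lower bounds concern a prescribed rule of policy iteration (PI). Howard's rule can take exponentially many steps (Fearnley, 2010), even in deterministic MDPs (Zhong & Ye, 2026), and predicting Dantzig's rule is PSPACE-complete (Fearnley & Savani, 2015). Both rules are strongly polynomial once $\gamma$ is fixed (Ye, 2011; Hansen, Miltersen, & Zwick, 2013). Our bounds hold at every fixed $\gamma$ and for all schedules of switches, and they exclude polynomial time unconditionally.

In universal algebra, Kozik (2008) obtained an EXPTIME-complete generation problem from operations designed for the purpose. Here the operation is given. It can only copy an action from one of its arguments, and it never lowers a value. Our reduction to three generators resembles the theorem of Whitman (1942) that the free lattice on three generators contains every finitely generated free lattice.

## 2. Repeated policy switching

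### 2.1. General framework

The following procedure performs all possible switches.

**Exhaustive policy switching**

1. **Initialization**: Given a nonempty $\Delta\subseteq\Pi$, put $\Delta_0=\Delta$ and $k=0$.
2. **Loop**:
   - 2.1 Let $\Delta_{k+1}$ consist of all switches of all nonempty subsets of $\Delta_k$.
   - 2.2 If $\Delta_{k+1}=\Delta_k$, return $\langle\Delta\rangle:=\Delta_k$. Otherwise increase $k$.

The sets increase, because a singleton is its own switch. Any switch of $\langle\Delta\rangle$ belongs to $\langle\Delta\rangle$ and dominates all its members. Its value is thus the best lower bound that VSI can obtain from $\Delta$ by switching.

Let $[\Delta]\subseteq\langle\Delta\rangle$ be the set generated by forced switches of pairs only. Any convention on ties, and any limit of at least two on the number of policies switched at once, gives a closure between these two sets. If $|\Delta|=2$, then $[\Delta]$ has at most three members.

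We first show that switching stops quickly when old policies are soon dominated by the whole population. An example, with $s=2$ below, is to replace three policies repeatedly by their three pairwise switches. The proof adapts the action elimination argument of Ye (2011) and Hansen et al. (2013).

**Theorem 1.** *Let $\Gamma_0,\Gamma_1,\ldots$ be nonempty sets with $|\Gamma_0|=N$, where every member of $\Gamma_{k+1}$ is a switch of a subset of $\Gamma_k$. Suppose that, for some $s\ge1$ and all $k$, every member of $\Gamma_{k+s}$ dominates every member of $\Gamma_k$. Put $H=1/(1-\gamma)$. Then all policies occurring at times $k\ge s(N-1)|X|(2+H\ln H)$ have the same value function.*

**Proof.** Let $\phi$ occur infinitely often. It dominates every policy that occurs, and $g_k:=\max_{\pi\in\Gamma_k}\|V^\phi-V^\pi\|_\infty$ is nonincreasing. Call $(x,a)$ *live* at time $k$ if a member of $\Gamma_k$ uses it. The live pairs can only decrease, so those of $\phi$ are always live.

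Let $\Phi_k$ be the envelope of $\Gamma_k$. At each $x$, some member of $\Gamma_{k+s}$ plays $\phi(x)$ and has value function at least $\Phi_k$. Hence $\Phi_{k+s}\ge L_\phi(\Phi_k)$, which gives $g_{k+(j+1)s}\le\gamma^jg_k$.

Put $\delta(x,a)=V^\phi(x)-R(x,a)-\gamma\sum_yP^a_{xy}V^\phi(y)$. Along a policy $\pi$, this vector equals $(I-\gamma P^\pi)(V^\phi-V^\pi)$. So at time $k$ every live pair has $|\delta|\le g_k$, and some live pair has $|\delta|\ge(1-\gamma)g_k$. If $g_k>0$, that pair is no longer live at time $k+(j+1)s$ for $j=\lfloor H\ln H\rfloor+1$. At most $(N-1)|X|$ pairs can be lost. $\square$

From now on, $\gamma$ is a fixed rational number and $\bar\gamma:=\min\{\gamma,1/2\}$. We specify MDPs by *weights* $\omega^a_{xy}=\gamma P^a_{xy}\ge0$ with row sums $\bar\omega(x,a)<\bar\gamma$. The remaining probability goes to an absorbing state with one action and zero reward. We write $V^\sigma(x;R)$ when the reward function varies.

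A *bit* is a state with actions 0 and 1, no weights, and reward equal to the action. At a bit, every switch takes the largest action present.

The next lemma lets the policy in one MDP select the rewards of another.

**Lemma 2.** *Let $B$ be an MDP on $Y$, and let weights be given on a disjoint state set $X$. For each policy $\beta$ of $B$, put*
$$D(\beta)=\sum_{y\in Y}c_yV^\beta(y),\qquad R_\beta=\rho+\sum_{y\in Y}V^\beta(y)\rho_y,$$
*where $\rho$ and the $\rho_y$ are reward functions on $X$. Suppose that $D$ is integer-valued and that, for each $y$, either $c_y>0$, or $c_y=0$ and $\rho_y\ge0$. Then there is an MDP on $Y\cup X$, with policies $(\beta,\sigma)$, such that:*

1. *The values on $Y$ are those of $B$.*
2. *The values at $x\in X$ are ordered first by $D(\beta)$, and then by $V^\sigma(x;R_\beta)$.*
3. *If $B$ has a unique optimal policy $\beta^*$, the optimal policies are the $(\beta^*,\sigma)$ with $\sigma$ optimal for $R_{\beta^*}$.*

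**Proof.** Keep $B$ and the weights within $X$. Give $(x,a)$ the reward $\epsilon\rho(x,a)$ and the weight
$$\epsilon\big(\Lambda c_y(1-\bar\omega(x,a))+\rho_y(x,a)\big)$$
on $y\in Y$. Choose $\Lambda$ so large that these weights are nonnegative and $\Lambda>2|V^\sigma(x;R_\beta)|$ for all $\beta,\sigma,x$. Then choose $\epsilon>0$ so small that the row sums stay below $\bar\gamma$. Substitution in the evaluation equations gives
$$V^{(\beta,\sigma)}(x)=\epsilon\big(\Lambda D(\beta)+V^\sigma(x;R_\beta)\big),$$
and all three statements follow. $\square$

Values are bounded by twice the largest absolute reward, so suitable powers of two for $\Lambda$ and $1/\epsilon$ are easy to compute. Over a common denominator, one application multiplies the length of the numbers by at most a constant, up to an additive $O(\log|X\cup Y|)$.

Call a family of policies a *sunflower* with *center* $u$ if their *petals* $\{x\mid\pi(x)\ne u(x)\}$ are pairwise disjoint. The following lemma shows that three policies can do the work of any sunflower.

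**Lemma 3.** *Let $\Delta$ be a sunflower of $N$ policies that contains its center, in an MDP $M$. One can construct in polynomial time an MDP $M'$, with $O(\sqrt N)$ additional two-action states, and a set $\Delta'$ of three policies with the following properties. Here $\hat\pi$ denotes $\pi$ extended by action 1 at all additional states.*

1. *The optimal policies of $M'$ are the $\hat\pi$ with $\pi$ optimal in $M$.*
2. *If $\pi\in[\Delta]$, then $\hat\pi\in[\Delta']$.*
3. *If $\hat\pi\in\Delta'_k$, then $\pi\in\Delta_k$.*

**Proof.** We shrink the sunflower in steps. The intermediate sunflowers need not contain their centers, and for them we prove (3) with the centers added on both sides. The three properties are preserved when steps are composed.

*From $\binom q2$ policies to $q$.* Index the policies as $\pi_{ij}$, $1\le i<j\le q$, padding with copies of the center $u$. Choose an integer $G$ larger than twice every absolute value in $M$. Define functions $h_1,\ldots,h_q$ on $X$ by setting $h_i=2G$ and $h_j=G$ on the petal of $\pi_{ij}$, with all other entries zero.

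Apply Lemma 2 with $q$ bits $d_1,\ldots,d_q$, with $D=\sum_id_i$, and with
$$R_d(x,a)=R(x,a)-\sum_i(1-d_i)\Big(h_i(x)-\sum_{x'}\omega^a_{xx'}h_i(x')\Big).$$
This is the reward shaping of Ng, Harada, and Russell (1999), and it gives
$$V^\sigma(\cdot\,;R_d)=V^\sigma(\cdot\,;R)-\sum_i(1-d_i)h_i .$$

Let $\sigma_j$ have $d_j=0$ and all other bits 1. On $X$, let it follow $\pi_{ij}$ on the petal of $\pi_{ij}$ for every $i<j$, and follow $u$ elsewhere. The $\sigma_j$ form a sunflower with center $\hat u$.

Consider a set $\Gamma$ of at least two policies of the forms $\sigma_j$ and $\hat\pi$. Every switch of $\Gamma$ has all bits 1. There are two cases.

- If $\Gamma$ contains policies $\hat\pi$, they have the largest $D$. The switches of $\Gamma$ are then exactly the $\hat\phi$, where $\phi$ is a switch in $M$ of these policies $\pi$.
- Otherwise, consider the petal of $\pi_{ij}$. Only $\sigma_j$ departs from $u$ there. It beats $\sigma_i$ and loses to every other $\sigma_l$. The departure is therefore adopted exactly when $\Gamma=\{\sigma_i,\sigma_j\}$. So this pair has the forced switch $\hat\pi_{ij}$, and a larger set has the forced switch $\hat u$.

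Properties (2) and (3) follow by induction, and (1) follows from Lemma 2. Repeating this step $O(\log\log N)$ times leaves four policies. It adds $O(\sqrt N)$ states and keeps the numbers of polynomial length.

*From four policies to three.* Name them $\pi_0,\pi_{12},\pi_{13},\pi_{23}$. Perform the step with $q=3$, but let $\sigma_1$ follow $\pi_0$ on the petal of $\pi_0$, and set $h_1=G$ there. Since $\sigma_1$ loses to $\sigma_2$ and $\sigma_3$ on that petal, the two cases above are unchanged. Note that $\sigma_1$ differs from $\hat\pi_0$ only in having $d_1=0$.

Perform the step once more on the sunflower $\sigma_1,\sigma_2,\sigma_3$, giving $\sigma_1$ the index $12$. Call the resulting policies $\tau_1,\tau_2,\tau_3$. This time, keep $d_1$ as a bit. Formally, place it in $Y$ with coefficient zero in $D$, and regard the weights into it as $\rho_{d_1}\ge0$. Set
$$\tau_1(d_1)=\tau_2(d_1)=0,\qquad \tau_3(d_1)=1.$$

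Away from $d_1$, switches are described by the two cases above. At $d_1$ they take the largest action present. Hence the three pairs of the $\tau_j$ still give the extensions of $\sigma_1,\sigma_2,\sigma_3$, and the triple gives the extension of $\hat u$.

The rule at $d_1$ changes a result only when $\Gamma$ contains $\tau_3$ and its only member outside $\{\tau_1,\tau_2,\tau_3\}$ is the extension of $\sigma_1$. The switch is then forced, and it is the extension of $\hat\pi_0$. Thus all four policies are obtained by forced switches of pairs, and (1)–(3) hold as before. $\square$

### 2.2. Example: switching that plays a game

We now build sunflowers whose closures are hard to determine. For a word $w\in\{0,1\}^m$, let $w^i$ be $w$ with cell $i$ flipped. A *move* is a pair $(C,i)$, where $C$ is a subcube whose fixed cells include $i$. Given a list of moves, put $W_0=\{0\}$. Obtain $W_{k+1}$ by adding to $W_k$ every $w$ such that

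- (a) $w\in C$ and $w^i\in W_k$ for some move $(C,i)$, or
- (b) $w_1=w_2=1$ and $w^1,w^2\in W_k$.

These are the winning positions of a player who tries to reach the zero word. She may make a move or, if $w_1=w_2=1$, *challenge* an opponent to clear one of these two cells.

The following lemma is a routine variant of the games of Stockmeyer and Chandra (1979). Its passage to one-cell changes is familiar from planning (Bylander, 1994).

**Lemma 4.** *Given a list of moves and a word $w^*$, it is EXPTIME-hard to decide whether $w^*\in\bigcup_kW_k$.*

**Proof.** Alternating polynomial space equals EXPTIME (Chandra, Kozen, & Stockmeyer, 1981). Take an alternating polynomial-space machine with a binary tape, in which each universal state has two successors and changes nothing else. Reserve cells 1 and 2. Use further cells for the tape, and one indicator cell for each pair of a control state and a head position.

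An *instruction* tests some cells and then assigns constants to some cells. Give each instruction its own lock cell, and implement it by three kinds of moves:

- set the lock, if no lock is set and the test holds;
- while the lock is set, flip a cell to its assigned value;
- clear the lock, once the assignment is complete.

Each existential transition is an instruction. A universal state has one instruction, which sets $w_1=w_2=1$ and enters a waiting state. The waiting state has two instructions, testing $(w_1,w_2)=(1,0)$ and $(0,1)$. Each clears both cells and enters the corresponding successor. An accepting state has an instruction that clears all cells other than the locks.

In a waiting state the player must challenge, so the opponent selects the successor. The only other possible challenge occurs inside an instruction that sets $w_1=w_2=1$. It must be undone before the lock is cleared, so it gains nothing. Until acceptance, some lock or indicator is always set. Hence the word of the initial configuration is winning exactly when the machine accepts. $\square$

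To store a word we use a *register*. It has $m$ states, called cells, with actions 0 and 1. Each action puts weight $\eta=\bar\gamma/(4m)$ on every cell.

Fix an integer $K>2/\eta$, so that $K>16m$. Given a *target* word $t$ and integer *levels* $\ell_i\ge0$, let cell $i$ have reward $r_i(w)=-K^{\ell_i}$ if $w_i\ne t_i$, and zero otherwise. Then
$$V^w(i)=r_i(w)+\kappa F(w),\qquad F(w):=\sum_ir_i(w),\qquad \kappa:=\frac{\eta}{1-m\eta}.$$

Suppose that, among the cells where $w$ and $w'$ differ, a single cell $i$ has the highest level, and that $w_i=t_i$. Then
$$F(w)-F(w')\ge K^{\ell_i}/2,\qquad V^w>V^{w'}\text{ at every cell}.\tag{1}$$
Indeed, every other cell contributes at least $-K^{\ell_i-1}$ to the difference of rewards, while $K>2m$ and $\kappa K>2$.

Add a state $z$ with an action $f\in\{0,1\}$, called the *flag*. Put $\mu=K^{-m-1}$. Action $f$ has reward $f\kappa\theta_0$, where $\theta_0$ is a parameter, and weight $\eta(1+f\mu)$ on every cell. Thus
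$$V^{(w,f)}(z)=\kappa\big(F(w)+f\,\theta(w)\big),\qquad \theta(w):=\theta_0+\mu F(w).\tag{2}$$
The weights do not depend on $t$, $\ell$ or $\theta_0$.

A flagged policy $(w,1)$ will certify that $w$ is winning. The next lemma realizes each rule of the game by its own reward function.

**Lemma 5.** *Let $J$ be the number of moves plus two. There are reward functions $R_1,\ldots,R_J$ for these weights such that:*

1. *If all flagged members of $\Gamma$ have words in $W_k$, and $(w,1)$ is a switch of $\Gamma$ under some $R_j$, then $w\in W_{k+1}$.*
2. *If $(C,i)$ is a move and $w\in C$, then $(w,1)$ is the forced switch of $(w^i,1)$ and $(w,0)$ under some $R_j$. If $w_1=w_2=1$, it is the forced switch of $(w^1,1)$ and $(w^2,1)$ under some $R_j$.*
3. *The unique optimal policy under $R_J$ is $(w^*,1)$.*

**Proof.** *A move $(C,i)$.* Take $t\in C$, $\theta_0=2$ and $\ell_i=0$. For $l\ne i$, take $\ell_l=l$ if cell $l$ is free in $C$, and $\ell_l=m+1+l$ if it is fixed. If $w$ agrees with $t$ on all fixed cells other than $i$, then $1<\theta(w)\le2$. Otherwise $\theta(w)<0$.

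By (1), the word $w$ of a switch is the word in $\Gamma$ with the largest $F$. Suppose that the switch is $(w,1)\notin\Gamma$. Then $(w,0)\in\Gamma$, and by (2) some $(w',1)\in\Gamma$ satisfies
$$0<F(w)-F(w')\le\theta(w')\le2.$$
By (1), $w'=w^i$ and $w_i=t_i$. Since $\theta(w')>0$, we get $w\in C$, so $w\in W_{k+1}$. Conversely, if $w\in C$, then $F(w)-F(w^i)=1<\theta(w^i)$, which gives the required forced switch.

*The challenge.* Take $t=(1,\ldots,1)$, $\ell_1=\ell_2=0$, $\ell_l=l$ for $l\ge3$, and $\theta_0=-K^{m+1}$. At $z$, every unflagged policy beats every flagged one. So a switch is flagged only if all of $\Gamma$ is flagged.

By (1), the members that are best on cells $3,\ldots,m$ beat the others at every cell. Among these members, one with action 1 at cell 1 beats one with action 0 there, because its reward is larger and its $F$ is no smaller. The same holds at cell 2. Hence the resulting word $w$ either occurs in $\Gamma$, or has $w_1=w_2=1$ with both $w^1$ and $w^2$ occurring in $\Gamma$. This proves parts (1) and (2) for the challenge.

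*The last reward $R_J$.* Take $t=w^*$, $\ell_l=l$ and $\theta_0=1$. Distinct words differ in $F$ by more than 1, and $\theta\le1$, so a flagged switch already belongs to $\Gamma$. Finally, $w^*$ is the best word and $\theta(w^*)>0$, which proves part (3). $\square$

It remains to replace the $J$ reward functions by one. We use a clock that runs through them exponentially many times. Its growth outweighs the losses caused by changing rewards, so that values keep increasing while the words change in both directions.

**Theorem 6.** *Fix a rational $\gamma\in(0,1)$. The following hold for MDPs with at most two actions per state and sets $\Delta$ of three policies, where $n=|X|$.*

1. *Deciding whether $\langle\Delta\rangle$ contains an optimal policy is EXPTIME-complete. It remains hard when the optimal policy is unique and lies either in $[\Delta]$ or outside $\langle\Delta\rangle$.*
2. *There are arbitrarily large instances in which the unique optimal policy lies in $[\Delta]$, but in no $\Delta_k$ with $k<2^{n/4-O(\sqrt n)}$.*
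3. *There are arbitrarily large instances with $|[\Delta]|\ge2^{n-O(\sqrt n)}$.*

**Proof.** A switch of $\Gamma$ is also a switch of at most $n$ members of $\Gamma$, one for each state. Each round therefore takes exponential time, and there are at most $|\Pi|$ rounds. So the problem is in EXPTIME.

For hardness, take an instance of Lemma 4 and the rewards of Lemma 5.

*Step 1: the clock.* Let $B$ consist of a bit $v$ and a second register with $m'=J+m$ cells, target $(1,\ldots,1)$ and levels $\ell_i=i$. Mark its parameters by primes. Identify its word $b$ with the integer $\sum_ib_i2^{i-1}$. By (1), a switch takes the largest $b$ present.

The function $F'(b)$ is a positive multiple of the sum of the values of the cells. Each $b_j$ is an affine function of these values. We may thus apply Lemma 2 to the weights of Lemma 5, with
$$D=(K')^{m'+1}v+F'(b),\qquad R_\beta=R_J+\sum_{j=1}^Jb_jQ^jR_j .$$
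Here $D$ orders the pairs $(v,b)$ lexicographically.

Let $j(b)$ be the largest $j\le J$ with $b_j=1$, or $J$ if there is none. Values are linear in the rewards, and those in Lemma 5 are explicit rationals of polynomial length. So we can choose $Q$, of polynomial length, such that every strict comparison of values under $R_{j(b)}$ persists under $R_\beta$.

Call the resulting MDP $M_1$, and write its policies as $(v,b,w,f)$. It has four properties.

- (i) The $(w,f)$ part of any switch of $\Gamma$ is a switch, under some $R_j$, of the $(w,f)$ parts of a subset of $\Gamma$.
- (ii) For policies with the same $(v,b)$, a switch that is forced under $R_{j(b)}$ is forced in $M_1$, with the same result.
- (iii) For $b'>b$, the forced switch of $(1,b,w,f)$ and $(0,b',0,0)$ is $(1,b',w,f)$.
- (iv) The unique optimal policy is $\pi^*=(1,2^{m'}-1,w^*,1)$.

*Step 2: the generators.* Put $u=(1,0,0,0)$, and let $R''$ be the reward function of $M_1$. Define $R'$ to be 1 for the action different from $u(x)$ at each $x\ne z$, to be 1 for action 0 at $z$, and to be zero otherwise. The row sums are below $1/2$. Hence under $R'$ a policy has value at least 1 where it takes a rewarded action, and value below 1 elsewhere. A switch under $R'$ therefore adopts every rewarded action present.

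Apply Lemma 2 to the weights of $M_1$, with two bits $g,e$ and
$$D=g+2e,\qquad R_\beta=(1-g)R'+gR''.$$
Write the policies of the resulting MDP $M_2$ as $(g,e;\pi)$. Its unique optimal policy is $(1,1;\pi^*)$.

Let $\Sigma$ consist of $(1,0;u)$ and all $(0,1;\pi)$ such that $\pi$ differs from $u$ in at most one state. This is a sunflower containing its center $(0,1;u)$.

*Step 3: flagged words are winning.* We claim that every flagged member of $\Sigma_k$ has $w\in W_k$, and has $w=0$ if its bit $g$ is 0. This holds for $k=0$.

Consider a flagged switch of $\Gamma\subseteq\Sigma_k$. Only the members with the largest $D$ determine it on the states of $M_1$, and they share the same $(g,e)$.

- If their $g$ is 0, they are compared under $R'$, so all of them are flagged. They all have $w=0$, and so does the switch.
- If their $g$ is 1, the switch has $g=1$. By (i) and Lemma 5(1), its word lies in $W_{k+1}$.

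This proves the claim. In particular,
$$(1,1;\pi^*)\in\Sigma_k\quad\Longrightarrow\quad w^*\in W_k.\tag{3}$$

*Step 4: winning words become flagged.* Forced switches of pairs with $(g,e)=(0,1)$ accumulate departures from $u$. They produce $(0,1;\pi)$ for every unflagged $\pi$. Switching any $(0,1;\pi)$ with $(1,0;u)$ gives $(1,1;\pi)$, and policies of this last form switch as in $M_1$. We may therefore work in $M_1$, starting from all unflagged policies and $(1,0,0,1)$.

We show by induction that, for $k<2^m$ and $w\in W_k$, forced switches of pairs produce $(1,b,w,1)$ for every clock value $b\ge k2^J$. For $k=0$, this is (iii).

For $w\in W_{k+1}\setminus W_k$, let $R_j$ realize the rule that adds $w$, as in Lemma 5(2). Put $b=k2^J+2^{j-1}$, so that $j(b)=j$. Both policies required by that lemma are available with $v=1$ and clock $b$. Property (ii) gives $(1,b,w,1)$, and (iii) gives all later clock values.

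The sets $W_k$ are constant from $k=2^m-1$ on. Hence $(1,1;\pi^*)\in[\Sigma]$ whenever $w^*$ is winning. Together with (3), Lemma 3 and Lemma 4, this proves part (1).

*Step 5: the two examples.* For part (2), use the moves of the Chinese rings puzzle on cells $3,\ldots,m$, with cells 1 and 2 equal to zero. Cell 3 may always be flipped. Cell $i>3$ may be flipped when cell $i-1$ is 1 and cells $3,\ldots,i-2$ are 0.

These moves join consecutive words of the reflected Gray code. So the word $w^*$ with a single 1 in cell $m$ is at distance $2^{m-2}-1$ from zero. Here $J=2m-2$, and after Lemma 3 we have $n=4m+O(\sqrt m)$. The bound follows from (3) and Lemma 3(3).

For part (3), take $m$ bits and the sunflower consisting of the zero word and the $m$ unit words. It generates all $2^m$ policies by forced switches of pairs. Now apply Lemma 3. $\square$

The values in this construction differ by very small amounts. One more policy turns the difference into almost the whole optimal value.

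**Theorem 7.** *Fix rational $\gamma,\varepsilon\in(0,1)$. Consider MDPs with at most two actions per state and rewards in $[0,1]$, with a given state $x_0$ and a set $\Delta$ of four policies. It is EXPTIME-hard to distinguish the following cases:*

1. *$[\Delta]$ contains an optimal policy.*
2. *$V^*(x_0)\ge\gamma/2$, and $V^\pi(x_0)\le\varepsilon V^*(x_0)$ for every $\pi\in\langle\Delta\rangle$.*

**Proof.** Take a hard instance $M$ from Theorem 6(1), whose unique optimal policy $\pi^*$ is known from the construction. Apply an increasing affine map to all rewards, including that of the absorbing state, so that they lie in $[0,\varepsilon(1-\gamma)]$. This changes no comparison.

Let $\bar V^\pi\in[0,\varepsilon]$ be the average of $V^\pi$ over the states of $M$. Cramer's rule gives a rational $\xi>0$ of polynomial length with $\bar V^\pi\le\bar V^{\pi^*}-\xi$ for all $\pi\ne\pi^*$.

Add an absorbing state $o$ whose actions 0 and 1 pay 0 and 1. Add a state $x_0$ with two actions:

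- *Go* pays nothing. It moves to $o$ with probability $1/2$, and otherwise to a uniformly chosen state of $M$.
- *Stay* is a self-loop whose reward gives it the value $\frac\gamma2(\bar V^{\pi^*}-\xi/2)$.

Extend the three policies by (go, 0). As a fourth policy, extend a copy of one of them by (stay, 1).

Suppose that the three policies generate $\pi^*$ by forced switches of pairs. Then we obtain $(\pi^*,\text{go},0)$. Its switch with the fourth policy is the optimal policy $(\pi^*,\text{go},1)$. This switch is forced, because a policy that attains the optimal value at a state of $M$ uses the unique optimal action there.

Suppose instead that $\pi^*$ is outside their closure. Then *stay* beats every generated policy with (go, 0) at $x_0$. By induction, every generated policy with action 1 at $o$ uses *stay*. All generated policies therefore have value at most $\gamma\varepsilon/2$ at $x_0$, whereas $V^*(x_0)\ge\gamma/2$. $\square$

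## 3. Concluding remark

The time hierarchy theorem gives $\mathrm{P}\ne\mathrm{EXPTIME}$. Hence no polynomial-time algorithm computes the best lower bound that switching can supply to VSI from three policies, and none approximates it within a constant factor from four. This holds under every tie-breaking rule. The same MDPs are solved by PI in polynomial time, so the difficulty lies entirely in determining what switching can reach.

Theorem 1 and Theorem 6(2) describe a trade-off for methods such as VSI–PS. A population that soon dominates its own past stops improving after polynomially many rounds, unless new policies are supplied. A population that keeps its past may go on to the optimum, but it may need exponentially many rounds under every schedule.

Our construction uses random transitions and numbers of exponentially different magnitudes. We do not know the complexity of the problem for deterministic MDPs, or for data written in unary.
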